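# CONDITIONAL EMPIRICAL PROCESSES AND DIFFERENTIATION OF INTEGRALS

Claude

*Autonomous unpublished manuscript*

We study Stute's conditional empirical process, centered at the smoothed conditional distribution function, for compactly supported kernels of bounded variation and bandwidths with $a_n\to0$, $na_n\to\infty$. The invariance principle holds almost everywhere, for all such bandwidths and all laws with uniform marginals and continuous conditional distribution functions, if and only if the variation measure of the kernel differentiates bounded functions. Absolutely continuous kernels have this property and the uniform kernel does not. For Euclidean $k$-nearest neighbors in $\mathbb R^p$, $p\ge2$, and continuous conditional distribution functions, the principle holds almost everywhere if the covariate has a density in $L^q$ with $q>p/(p-1)$. It may fail almost everywhere if $q=p/(p-1)$.

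*Key words and phrases.* Conditional empirical distribution function, invariance principle, nearest neighbors, density theorems, spherical means.

## 1. Introduction and main results

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent random vectors in $\mathbb R^{1+d}$ with distribution function $H$. We take the marginals of $H$ to be uniform on $[0,1]$; continuous marginals reduce to this case by the probability integral transformation. Fix a regular version
$$m(\mathbf y|x)=\mathbb P(Y\le \mathbf y\,|\,X=x)$$
that is concentrated on $(0,1)^d$ for every $x$. With $F_n$ the empirical distribution function of $X_1,\dots,X_n$, the nearest-neighbor-type estimate of Yang (1981) and Stute (1984, 1986) and its centering are
$$m_n(\mathbf y|x_0)=\frac1{na_n}\sum_{i=1}^nK\Big(\frac{F_n(x_0)-F_n(X_i)}{a_n}\Big)1_{\{Y_i\le \mathbf y\}},$$
$$\overline m_n(\mathbf y|x_0)=\frac1{a_n}\int_0^1K\Big(\frac{x_0-x}{a_n}\Big)m(\mathbf y|x)\,dx .$$
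Put
$$\beta_n(\mathbf y|x_0)=(na_n)^{1/2}\big[m_n(\mathbf y|x_0)-\overline m_n(\mathbf y|x_0)\big],$$
and let $B_0$ be the centered Gaussian process with covariance
$$\big[m(\mathbf y_1\wedge \mathbf y_2|x_0)-m(\mathbf y_1|x_0)m(\mathbf y_2|x_0)\big]\int K^2(u)\,du. \tag{1}$$
We say that *the invariance principle holds at* $x_0$ if $B_0$ has a version with continuous paths and $\beta_n(\cdot|x_0)\to B_0$ in distribution in $D[0,1]^d$.

Theorem 1 of Stute (1986) gives the invariance principle at almost all $x_0$ under three hypotheses. The kernel is a twice continuously differentiable density with compact support. The bandwidths satisfy $a_n\to0$ and $na_n^3\to\infty$. Finally, $m(\cdot|x)$ has modulus of continuity $o(1/\ln\delta^{-1})$, uniformly for $x$ near $x_0$; this is his Assumption (A). The centering is nonrandom, and yet no smoothness in $x$ is required.

Later work has strengthened the conclusion, but with regularity assumptions in $x$. Horváth and Yandell (1988) obtained Gaussian approximations and a functional law of the iterated logarithm in smooth models. Einmahl and Mason (1997) treated local empirical processes indexed by functions, with nonrandom windows. Portier (2021) proved a Donsker theorem for $k$-nearest neighbors with multivariate $X$ and general classes of functions. He assumes that the density of $X$ and certain conditional moments are continuous at $x_0$, and either centers conditionally on the covariates or bounds the bias by a Lipschitz condition. Bugni, Canay and Kim (2026) approximate the $k$ nearest responses in total variation, under differentiability in quadratic mean.

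Here we keep Stute's process, assume no smoothness in $x$, and find the exact form of each of his three hypotheses.

Throughout, $K$ is right-continuous and of finite total variation $V$, vanishes outside $[-1,1]$, and satisfies $\int K=1$. It may take negative values. Other compact supports are obtained by rescaling $a_n$, and passing to the right-continuous version of a kernel changes $\beta_n$ only by $O((na_n)^{-1/2})$. Let $\nu$ be the variation measure $|dK|$ with its possible atom at zero removed, and let $\lambda$ be Lebesgue measure on $[-1,1]$.

**ASSUMPTION (R).** For every $\mathbf y\in[0,1]^d$ with rational coordinates,
$$\lim_{b\downarrow0}\int\big|m(\mathbf y|x_0-bu)-m(\mathbf y|x_0)\big|\,(\lambda+\nu)(du)=0 .$$

**THEOREM 1.** *Let* (R) *hold at* $x_0\in(0,1)$ *and let* $a_n\to0$. *If* $na_n\to\infty$ *and* $m(\cdot|x_0)$ *is continuous, the invariance principle holds at* $x_0$. *If exactly one of these two conditions is satisfied, it does not hold.*

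Whether (R) is automatic at almost every point depends on the kernel.

**PROPERTY (D).** For every bounded Borel function $h$ on $\mathbb R$,
$$\lim_{b\downarrow0}\int|h(x-bu)-h(x)|\,\nu(du)=0\qquad\text{for Lebesgue-almost all }x .$$

Our main result is that (D) is necessary as well as sufficient. Necessity is already forced by any single bandwidth sequence with
$$a_n\to0,\qquad na_n\to\infty,\qquad a_{n+1}/a_n\to1, \tag{2}$$
for example $a_n=n^{-1/5}$. Below, $Z$ is a standard normal variable.

**THEOREM 2.** (a) *If* $K$ *has property* (D), *then for every* $H$ *with uniform marginals,* (R) *holds at almost all* $x_0$. *Hence the conclusion of Theorem 1 is valid outside a null set that does not depend on the bandwidths.*

(b) *Suppose that* $K$ *does not have property* (D), *and let* $(a_n)$ *satisfy* (2). *Then there is an* $H$ *with uniform marginals and a density between* $1/3$ *and* $3$ *on the unit cube for which the invariance principle fails at almost all* $x_0$. *More precisely, there are* $\mathbf y_0$ *and* $0<\rho<1$ *such that, for almost all* $x_0$, *the variance* $\sigma^2(x_0)$ *of* $B_0(\mathbf y_0)$ *is positive and*
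$$\limsup_{n\to\infty}\mathbb P\big(|\beta_n(\mathbf y_0|x_0)|>t\sigma(x_0)\big)\ge\mathbb P(|Z|>\rho t)\qquad\text{for all }t>0. \tag{3}$$

The distribution in (b) satisfies Stute's Assumption (A). By (3), even the normal confidence interval for $\overline m_n(\mathbf y_0|x_0)$ undercovers along a subsequence.

**COROLLARY 3.** (a) *Every kernel that is absolutely continuous on* $(-\infty,0)$ *and on* $(0,\infty)$ *has property* (D).

(b) *No kernel with a jump at a point other than zero has property* (D).

(c) *Some continuous symmetric probability kernels do not have property* (D). *Others have it although* $dK$ *is singular.*

By (a), Stute's theorem remains true with absolute continuity in place of two derivatives, $na_n\to\infty$ in place of $na_n^3\to\infty$, and continuity of the single function $m(\cdot|x_0)$ in place of (A). By (b), it is false for the uniform kernel. The second example in (c) rests on a theorem of Łaba and Pramanik (2011).

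The reason for (D) is as follows. Ranking moves a point at distance $a_n|u|$ from $x_0$ by an amount of order $(a_n/n)^{1/2}$. An interval of this length contains about $(na_n)^{1/2}$ observations, enough to affect $\beta_n$. But it is much shorter than its distance from $x_0$, so Lebesgue's theorem says nothing about the average of $m(\mathbf y|\cdot)$ over it. This is the tangential approach studied by Littlewood (1927). There is also a precedent for global rank statistics: Hájek (1968) proved asymptotic normality for absolutely continuous scores and gave a counterexample for discontinuous ones. See also Dupač and Hájek (1969).

## 2. Multivariate covariates

Now let $X$ have an arbitrary law $P_X$ on $\mathbb R^p$, while $Y$ still has uniform marginals. Fix a norm, and let $K$ vanish on $(-\infty,0)$. Write $F_{x_0}$ for the distribution function of $\|X-x_0\|$ and put
$$T=(1-U)F_{x_0}(\|X-x_0\|-)+UF_{x_0}(\|X-x_0\|),$$
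where $U$ is an independent uniform variable that serves to break ties. Then $T$ is uniform on $[0,1]$. Define $T_1,\dots,T_n$ in the same way, with independent $U_i$, and let $R_i$ be the rank of $T_i$. Set
$$m_n(\mathbf y|x_0)=\frac1{na_n}\sum_{i=1}^nK\Big(\frac{R_i-1}{na_n}\Big)1_{\{Y_i\le \mathbf y\}},\qquad 
\overline m_n(\mathbf y|x_0)=\frac1{a_n}\mathbb E\Big[K\Big(\frac T{a_n}\Big)1_{\{Y\le \mathbf y\}}\Big],$$
and define $\beta_n$ and $B_0$ as before.

For $K=1_{[0,1)}$ and integer $k=na_n$, the estimate $m_n$ is the empirical distribution function of the responses of the $k$ nearest neighbors. If $X$ has a density, $\overline m_n$ is then the distribution function of $Y$ given that $X$ falls in the ball of probability $k/n$ about $x_0$.

**THEOREM 4.** *Suppose that either*

(a) $K$ *is absolutely continuous on* $(0,\infty)$, *the norm and* $P_X$ *being arbitrary; or*

(b) $p\ge2$, *the norm is Euclidean, and* $X$ *has a density in* $L^q_{\rm loc}$ *for some* $q>p/(p-1)$.

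*Then for* $P_X$*-almost all* $x_0$ *the conclusion of Theorem 1 is valid for every sequence* $a_n\to0$.

In (b) the kernel may have jumps. A jump now corresponds to a sphere about $x_0$, and the curvature of the sphere takes the place of property (D). The next result shows that the exponent is sharp and that the Euclidean norm cannot be replaced by an arbitrary one.

**THEOREM 5.** *Let* $K$ *have a jump in* $(0,\infty)$, *and let* $(a_n)$ *satisfy* (2). *In each of the following two cases there is a law of* $(X,Y)$, *with conditional densities of* $Y$ *between* $1/3$ *and* $3$, *such that* (3) *holds with* $\sigma(x_0)>0$ *for some* $\mathbf y_0$, *some* $0<\rho<1$ *and* $P_X$*-almost all* $x_0$:

(a) $p\ge1$, *the norm is the maximum norm, and* $X$ *is uniform on* $[0,1]^p$;

(b) $p\ge2$, *the norm is Euclidean, and* $X$ *has a suitable density in* $L^{p/(p-1)}$.

Consider in particular all laws with a bounded covariate density and continuous conditional distribution functions. The ordinary Euclidean $k$-nearest-neighbor process obeys the almost everywhere invariance principle for all of them, and for all $k\to\infty$ with $k/n\to0$, if and only if $p\ge2$.

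## 3. Confidence bands and conditional quantiles

Let $d=1$ and $K\ge0$, and suppress $x_0$. With probability tending to one, $m_n^*=m_n/m_n(1)$ is a proper distribution function. Let $q_n$ be its quantile function and $B^*$ a standard Brownian bridge.

**COROLLARY 6.** *Let* $x_0$ *be a point covered by Theorem 1 or Theorem 4 at which* $m_0=m(\cdot|x_0)$ *is continuous. If* $a_n\to0$ *and* $na_n\to\infty$, *then*
$$(na_n)^{1/2}\sup_y|m_n^*(y)-\overline m_n(y)|\to\|K\|_2\sup_u|B^*(u)|\quad\text{in distribution},$$
*and the process* $(na_n)^{1/2}[u-\overline m_n(q_n(u))]$ *converges in distribution to* $\|K\|_2B^*(u)$ *in* $\ell^\infty(0,1)$.

**PROOF.** Put $k=na_n$. By (5) below, $m_n(1)=1+O_{\mathbb P}(1/k)$. Since $B_0$ has the law of $\|K\|_2B^*\circ m_0$, the first assertion follows.

The $Y_i$ are distinct, so $\sup_u|m_n(q_n(u))-u|=O_{\mathbb P}(1/k)$. The second process therefore equals $\beta_n(q_n(u))+o_{\mathbb P}(1)$ uniformly in $u$. By (9) below, $\overline m_n\to m_0$ uniformly, and hence $\sup_u|m_0(q_n(u))-u|\to0$ in probability. By the form of its limit, $\beta_n$ is asymptotically equicontinuous for the semimetric $|m_0(y)-m_0(y')|$. We may thus replace $q_n(u)$ by $m_0^{-1}(u)$. □

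This gives asymptotically distribution-free bands for $\overline m_n$ and intervals for its quantiles, without any density for $Y$. To pass from $\overline m_n$ to $m_0$ one needs, as usual, a bias of order $o((na_n)^{-1/2})$.

## 4. Lemmas and proofs

We work with the process of Section 1, but also admit $x_0=1$ when $K$ vanishes on $(-\infty,0)$. In this *boundary case* only $u\ge0$ matters, and $\lambda$ is restricted to $[0,1]$. The process of Section 2 is exactly the boundary case for the sample $(1-T_i,Y_i)$.

Write $a=a_n$, $k=na$, $m_0=m(\cdot|x_0)$ and $\mu=dK$. The Lebesgue measure of a set $A$ is $|A|$. Put
$$S_i=\frac{x_0-X_i}a,\qquad \hat S_i=\frac{F_n(x_0)-F_n(X_i)}a,\qquad c_i(u)=1_{\{\hat S_i\ge u\}}-1_{\{S_i\ge u\}} .$$
Then $c_i(0)=0$, and
$$w_i:=K(\hat S_i)-K(S_i)=\int c_i(u)\,\mu(du),\qquad |w_i|\le\int|c_i(u)|\,\nu(du). \tag{4}$$

Almost surely, the numbers $k\hat S_i$ are a permutation of $n$ consecutive integers. If $a\to0$, then with probability tending to one more than $k+1$ observations lie on each side of $x_0$ (on its left in the boundary case). On that event, comparing a Riemann sum with $\int K$ and counting ranks give
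$$\Big|\sum_iK(\hat S_i)-k\Big|\le V,\qquad \sum_ic_i(u)=N_n(u)-\lceil ku\rceil\quad(|u|\le1), \tag{5}$$
where
$$N_n(u)=\sum_i\big(1_{\{S_i\ge0\}}-1_{\{S_i\ge u\}}\big).$$
For large $n$ we have $\mathbb EN_n(u)=ku$.

Our first lemma bounds the effect of ranking by a Poisson integral.

**LEMMA 7.** *There is an absolute constant* $C$ *such that for* $k\ge1$, $|u|\le1$ *and every Borel function* $h\ge0$,
$$k^{-1/2}\,\mathbb E\sum_i|c_i(u)|\,h(S_i)\le C\int h\Big(u+\frac v{\sqrt k}\Big)\frac{dv}{1+v^2}.$$

**PROOF.** Condition on $S_1=s$. If $s\ge0$, then $k\hat S_1$ is binomial with parameters $n-1$ and $as$. If $s<0$, then $-1-k\hat S_1$ is binomial with parameters $n-1$ and $a|s|$. In both cases the mean of $k\hat S_1$ is within 1 of $ks$, and its fourth central moment is at most $3k^2s^2+k|s|$. Hence
$$\mathbb E\big[(\hat S_1-s)^4\,\big|\,S_1=s\big]\le C_1(1+s^2)k^{-2}.$$
If $c_1(u)\ne0$, then $|\hat S_1-s|\ge|s-u|$. Write $s=u+v/\sqrt k$, so that $|s|\le1+|v|$. Markov's inequality gives
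$$\mathbb P\big(c_1(u)\ne0\,|\,S_1=s\big)\le\min\Big(1,\frac{C_1(1+s^2)}{v^4}\Big)\le\frac C{1+v^2}.$$
Now integrate over $s$, using that the density of $S_1$ is at most $a$. □

Taking $h=1$ and using (4) and $|w_i|\le V$, we obtain
$$k^{-1}\,\mathbb E\sum_iw_i^2\le C\pi V^2k^{-1/2}. \tag{6}$$

**PROOF OF THEOREM 1.** The proof includes the boundary case.

*Sufficiency.* Put $\Delta_{\mathbf y}(x)=|m(\mathbf y|x)-m_0(\mathbf y)|$ and $\Delta=\sup_{\mathbf y}\Delta_{\mathbf y}$, both extended by zero outside $[0,1]$. We first show that, for rational $\mathbf y$,
$$\iint\Delta_{\mathbf y}\Big(x_0-au-\frac{av}{\sqrt k}\Big)\frac{dv}{1+v^2}\,\nu(du)\to0. \tag{7}$$
The part of the integral where $|u|<\delta$ or $|v|>L$ is at most $\pi\nu((-\delta,\delta))+2V/L$. This can be made arbitrarily small because $\nu(\{0\})=0$. In the remaining part substitute $v=ut$. It is then at most
$$\int_{|t|\le L/\delta}\Phi\big(a(1+t/\sqrt k)\big)\,dt,\qquad \Phi(b)=\int\Delta_{\mathbf y}(x_0-bu)\,\nu(du),$$
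which tends to zero by (R). This proves (7).

Since $m_0$ is uniformly continuous and every $m(\cdot|x)$ is monotone, for each $\eta>0$ there is a finite rational grid $\Gamma$ with $\Delta\le\eta+\sum_{\mathbf y\in\Gamma}\Delta_{\mathbf y}$. So (7) also holds with $\Delta$ in place of $\Delta_{\mathbf y}$, and (4) and Lemma 7 yield
$$k^{-1/2}\,\mathbb E\sum_i|w_i|\,\Delta(X_i)\to0. \tag{8}$$
In the same way, the $\lambda$-part of (R) gives
$$\int\Delta(x_0-au)\,\lambda(du)\to0. \tag{9}$$

Let $\phi_{\mathbf y}(Y)=1_{\{Y\le\mathbf y\}}-m_0(\mathbf y)$. For large $n$,
$$\begin{aligned}\beta_n(\mathbf y|x_0)={}&k^{-1/2}\sum_i\big[K(S_i)\phi_{\mathbf y}(Y_i)-\mathbb EK(S_i)\phi_{\mathbf y}(Y_i)\big]\\&+k^{-1/2}\sum_iw_i\big[1_{\{Y_i\le\mathbf y\}}-m(\mathbf y|X_i)\big]\\&+k^{-1/2}\sum_iw_i\big[m(\mathbf y|X_i)-m_0(\mathbf y)\big]\\&+k^{-1/2}m_0(\mathbf y)\Big[\sum_iK(\hat S_i)-k\Big].\end{aligned}$$
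The third and fourth terms tend to zero in probability, uniformly in $\mathbf y$, by (8) and (5).

For the second term we use the following inequality, valid for constants $w_i$ and independent, not necessarily identically distributed $Y_i$:
$$\mathbb E\sup_{\mathbf y}\Big|\sum_iw_i\big[1_{\{Y_i\le\mathbf y\}}-\mathbb P(Y_i\le\mathbf y)\big]\Big|\le C_d\Big(\sum_iw_i^2\Big)^{1/2}.$$
It follows from symmetrization and the entropy bound for the Vapnik–Chervonenkis class of orthants; see van der Vaart and Wellner (1996), Lemma 2.3.6, Corollary 2.2.8 and Theorem 2.6.4. Applied conditionally on the $X_i$ and combined with (6), it shows that the second term is $O_{\mathbb P}(k^{-1/4})$ uniformly in $\mathbf y$.

The first term is the ordinary empirical process indexed by the functions $\ell_{n,\mathbf y}=a^{-1/2}K(S)\phi_{\mathbf y}(Y)$, where $S=(x_0-X)/a$. These classes have the following properties.

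(i) The envelope $a^{-1/2}|K(S)|$ has second moment $\int K^2$ and is bounded by $V(n/k)^{1/2}=o(n^{1/2})$. So it satisfies Lindeberg's condition.

(ii) The classes are pointwise measurable, and their uniform covering numbers relative to the envelope have a polynomial bound that does not depend on $n$.

(iii) We have $\mathbb E\ell_{n,\mathbf y}=O(a^{1/2})$, and $\mathbb E\ell_{n,\mathbf y_1}\ell_{n,\mathbf y_2}$ differs from (1) by at most $3\int K^2(u)\Delta(x_0-au)\,du$. By (9), the covariances converge uniformly to (1). As $m_0$ is continuous, it follows that for every $\delta_n\to0$,
$$\sup_{\|\mathbf y_1-\mathbf y_2\|\le\delta_n}\mathbb E(\ell_{n,\mathbf y_1}-\ell_{n,\mathbf y_2})^2\to0 .$$

Under (i)–(iii), Theorem 2.11.22 of van der Vaart and Wellner (1996) gives convergence in $\ell^\infty([0,1]^d)$ to a tight Gaussian process with covariance (1). Its paths are continuous because (1) is continuous. This proves the invariance principle.

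*Necessity of* $na_n\to\infty$. Let $m_0$ be continuous and choose $\mathbf y$ with $m_0(\mathbf y)=1/2$. At most $2k+1$ of the nonrandom weights $K(j/k)$, $j\in\mathbb Z$, are nonzero. So $\beta_n(\mathbf y|x_0)$ takes at most $2^{2k+1}$ values. Along a subsequence with bounded $k$ it cannot have a nondegenerate normal limit.

*Necessity of continuity.* Let $k\to\infty$, and suppose that the $j$th marginal of $m_0$ has an atom of mass $2\alpha>0$ at $y^*$. Choose a continuity point $u_0\neq0$ of $K$ with $K(u_0)\ne0$. Given $\eta>0$, take an open interval $J'\ni u_0$ with $0\notin J'$ and $\nu(J')\le\eta$, and a nondegenerate compact interval $J\subset J'\cap[-1,1]$.

The law of $Y^j$ given $S\in J$ has no atoms. By (R), it converges weakly to the $j$th marginal of $m_0$. Taking two of its quantiles at levels strictly inside the jump, we find $s_n<t_n$, both tending to $y^*$, such that
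$$\mathbb P(s_n<Y^j\le t_n\,|\,S\in J)=\alpha .$$
Put $\xi_i=1_{\{s_n<Y_i^j\le t_n\}}$. Up to a nonrandom term, $k^{-1/2}\sum_iK(\hat S_i)\xi_i$ is an increment of $\beta_n$ between two points whose distance tends to zero. If the invariance principle held, this increment would tend to zero in probability.

Let $\mathscr A$ be generated by the set $I=\{i:S_i\in J\}$ and the observations with $i\notin I$, and let $N=\#I$. The terms with $i\notin I$ and the set $\{\hat S_i:i\in I\}$ are $\mathscr A$-measurable. By the law of large numbers, $N/k\to|J|$ in probability, and this set lies in $J'$ with probability tending to one. Given $\mathscr A$, the observations in $I$ are independent and identically distributed. Write
$$\sum_{i\in I}K(\hat S_i)\xi_i=K(u_0)\sum_{i\in I}\xi_i+W,\qquad W=\sum_{i\in I}\big[K(\hat S_i)-K(u_0)\big]\xi_i .$$

Suppose that $\{\hat S_i:i\in I\}\subset J'$, and replace one observation in $I$. Its own term in $W$ changes by at most $2\eta$. The other ranks move by at most one step, all in the same direction, so the other terms change by at most $\nu(J')\le\eta$ in total. The inequality of Efron and Stein (1981) gives $\operatorname{var}(W|\mathscr A)\le\frac92\eta^2N$.

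By Chebyshev's inequality at $4\eta N^{1/2}$, the variable $K(u_0)N^{-1/2}\sum_{I}\xi_i$ would thus lie within $5\eta$ of an $\mathscr A$-measurable variable with probability greater than $1/2$, for all large $n$. But given $\mathscr A$, the sum $\sum_I\xi_i$ is binomial with parameters $N$ and $\alpha$. By the central limit theorem, that probability is at most
$$\frac{10\eta}{|K(u_0)|\sqrt{2\pi\alpha(1-\alpha)}}+o(1).$$
For small $\eta$ this is a contradiction. □

**PROOF OF THEOREM 2(a).** Apply (D) and Lebesgue's differentiation theorem to the countably many functions $m(\mathbf y|\cdot)$ with rational $\mathbf y$. □

**PROOF OF THEOREM 4.** Let $\tilde m(\cdot|t)$, $t>0$, be a version of the distribution function of $Y$ given $T=t$, and put $\tilde m(\cdot|0)=m(\cdot|x_0)$. By the boundary case of Theorem 1, it is enough to verify (R) for $(1-T,Y)$ at the point 1. We may assume that $x_0$ is in the support of $P_X$. Then $r(t)=F_{x_0}^{-1}(t)\to0$ as $t\downarrow0$.

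(a) As in Devroye (1981), we use the Besicovitch differentiation theorem [Federer (1969), Sections 2.8 and 2.9]. It shows that for $P_X$-almost all $x_0$ and all rational $\mathbf y$, the $P_X$-average of $\Delta_{\mathbf y}=|m(\mathbf y|\cdot)-m(\mathbf y|x_0)|$ over a shrinking closed ball about $x_0$ tends to zero. The same then holds for open balls. Now $\mathbb P(T\le t|X)$ is a convex combination of the indicators of the open and the closed ball of radius $r(t)$, and it has mean $t$. Therefore
$$\frac1t\int_0^t|\tilde m(\mathbf y|s)-m(\mathbf y|x_0)|\,ds\le\frac1t\,\mathbb E\big[\Delta_{\mathbf y}(X)1_{\{T\le t\}}\big]\to0 .$$
This is the $\lambda$-part of (R). The $\nu$-part follows because the integrand is bounded and $\nu\ll\lambda$.

(b) Let $\varsigma$ be the normalized surface measure on the unit sphere. Stein (1976), for $p\ge3$, and Bourgain (1986), for $p=2$, proved that the operator
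$$h\mapsto\sup_{r>0}\int|h(\cdot+r\omega)|\,\varsigma(d\omega)$$
is bounded on $L^q(\mathbb R^p)$ when $q>p/(p-1)$. By the usual approximation argument, for every Borel $h\in L^q_{\rm loc}$ we have $\int h(x_0+r\omega)\varsigma(d\omega)\to h(x_0)$ as $r\downarrow0$, for almost all $x_0$.

Let $f$ be the density of $X$. In polar coordinates we may take
$$\tilde m(\mathbf y|t)=\frac{\int m(\mathbf y|x_0+r(t)\omega)\,f(x_0+r(t)\omega)\,\varsigma(d\omega)}{\int f(x_0+r(t)\omega)\,\varsigma(d\omega)}$$
whenever the denominator is finite and positive. Apply the preceding result to $f$ and to $m(\mathbf y|\cdot)f$. For almost all $x_0$ with $f(x_0)>0$ and all rational $\mathbf y$, we get $\tilde m(\mathbf y|t)\to m(\mathbf y|x_0)$ as $t\downarrow0$. Bounded convergence gives (R). □

For the negative results we need the limit law when the regression function is not asymptotically constant on the window. Consider a sequence of experiments in which $n\to\infty$, $a\to0$ and $k\to\infty$. In each of them the pairs $(X_i,\xi_i)$ are independent and identically distributed, with $X_i$ uniform and $\xi_i\in\{0,1\}$. The point $x_0$ may vary in a compact subset of $(0,1)$, or we may be in the boundary case. Call $G_n(u)=\mathbb P(\xi_1=1|S_1=u)$ the *profile*, and put
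$$\beta_n=k^{-1/2}\Big[\sum_iK(\hat S_i)\xi_i-n\,\mathbb EK(S_1)\xi_1\Big]. \tag{10}$$
We say that *the profiles converge to* a Borel function $G$ with values in $[0,1]$ if, for $(\lambda+\nu)$-almost all $u$, we have $G_n(u_n)\to G(u)$ whenever $u_n\to u$. For bounded Borel $h$ define
$$\chi_h(s)=\int\big(1_{\{s\ge0\}}-1_{\{s\ge u\}}\big)h(u)\,\mu(du).$$
The next lemma is a local form of the classical linearization of a rank statistic.

**LEMMA 8.** *If the profiles converge to* $G$, *then* $\beta_n\to N(0,\tau^2)$ *in distribution, where*
$$\tau^2=\int K^2G(1-G)\,d\lambda+\int(KG+\chi_G)^2\,d\lambda .$$
*Moreover, for every* $c>0$ *there are* $\kappa,\varepsilon_0>0$, *depending only on* $c$ *and* $K$, *with the following property. If* $G=\gamma+h$, *where* $\gamma\in[0,1]$ *is constant,* $h$ *does not change sign,* $\int|h|\,d\nu\ge c$ *and* $\int|h|\,d\lambda\le\varepsilon_0$, *then*
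$$\tau^2\ge\gamma(1-\gamma)\int K^2+\kappa .$$

**PROOF.** By (6), $k^{-1/2}\sum_iw_i[\xi_i-G_n(S_i)]\to0$ in mean square. By (4) and Lemma 7,
$$k^{-1/2}\,\mathbb E\Big|\sum_iw_iG_n(S_i)-\int G(u)\sum_ic_i(u)\,\mu(du)\Big|
\le C\iint\Big|G_n\Big(u+\frac v{\sqrt k}\Big)-G(u)\Big|\frac{dv}{1+v^2}\,\nu(du),$$
where $G_n$ is extended by zero. The right side tends to zero by dominated convergence. Since $\int GN_n\,d\mu=\sum_i\chi_G(S_i)$, the second part of (5) now gives
$$\beta_n=k^{-1/2}\sum_i(\zeta_i-\mathbb E\zeta_i)+o_{\mathbb P}(1),\qquad\zeta_i=K(S_i)\xi_i+\chi_G(S_i).$$
The $\zeta_i$ are uniformly bounded and vanish unless $|S_i|\le1$. The normalized sum has variance
$$\int\big(K^2G_n+2K\chi_GG_n+\chi_G^2\big)\,d\lambda+O(a)\to\tau^2 .$$
Lindeberg's theorem proves the first assertion.

For the second, note that $\chi_1=-K$, so that $KG+\chi_G=Kh+\chi_h$. As $|K|\le V$ and $|\chi_h|\le V$,
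$$\tau^2\ge\gamma(1-\gamma)\int K^2+\int\chi_h^2\,d\lambda-3V^2\int|h|\,d\lambda .$$
It remains to show that $\int\chi_h^2\,d\lambda$ is bounded away from zero for $0\le h\le1$ with $\int h\,d\nu\ge c$.

Otherwise, some sequence of such functions $h_j$ with $\int\chi_{h_j}^2\,d\lambda\to0$ converges weakly in $L^2(\nu)$ to a function $h$. Then $\chi_{h_j}\to\chi_h$ boundedly and pointwise, so $\chi_h=0$ almost everywhere. Now $\chi_h(s)=\int_{(s,\infty)}h\,d\mu$ for $s\ge0$, and $\chi_h(s)=-\int_{(-\infty,s]}h\,d\mu$ for $s<0$. By right-continuity, the measure $h\,d\mu$ vanishes off the origin. Hence $h=0$ $\nu$-almost everywhere, which contradicts $\int h\,d\nu\ge c$. □

We next use Baire's theorem to obtain a single distribution for which the excess variance occurs at almost every point. Three settings are treated together:

I. the process of Section 1, with $p=1$;

II. the process of Section 2 with the maximum norm;

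III. the process of Section 2 with the Euclidean norm, $p\ge2$ and $q=p/(p-1)$.

A *model* is a pair $(f,g)$ of functions on $[0,1]^p$. Here $f$ is the density of $X$, and $g(x)=\mathbb P(\xi=1|X=x)\in[\frac14,\frac34]$. In I and II we require $f\equiv1$. In III we require $f\ge\frac12$ and $f\in L^q$. With the distance $\|g-g'\|_1$, increased by $\|f-f'\|_q$ in III, the models form a complete metric space. A *step model* is one for which $f$ and $g$ are constant on the cubes of some dyadic partition and $f>\frac12$. Step models are dense.

Each model yields a law of $(X,Y)$. Let $y_0=\mathbb E\xi$. Given $(X,\xi)$, let $Y^1$ be uniform on $(0,y_0)$ if $\xi=1$ and on $(y_0,1)$ if $\xi=0$. Let $Y^2,\dots,Y^d$ be further independent uniform variables. Then $Y$ has uniform marginals and conditional densities between $1/3$ and $3$. For $\mathbf y_0=(y_0,1,\dots,1)$ we have $1_{\{Y\le\mathbf y_0\}}=\xi$. Thus $\beta_n(\mathbf y_0|x)$ is the statistic (10), and
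$$\sigma^2(x)=g(x)(1-g(x))\int K^2 .$$
In II and III, the profile at $x$ is $u\mapsto\mathbb P(\xi=1|T=au)$.

In what follows $M$ runs through large powers of 2, and $\langle Mx\rangle$ is the coordinatewise fractional part of $Mx$.

**LEMMA 9.** *Assume* (2). *Suppose that there is a* $c>0$ *with the following property. For every step model* $(f_0,g_0)$ *and every* $\varepsilon>0$ *there are models* $(f_M,g_M)$ *within distance* $\varepsilon$ *of* $(f_0,g_0)$, *and a Borel set* $A\subset[0,1)^p$ *with* $|A|>1-\varepsilon$, *such that* (P) *holds.*

(P) *Let* $z\in A$. *For infinitely many* $M$, *let* $x_M$ *be points with* $\langle Mx_M\rangle=z$ *that stay in a compact subset of the interior of one cube of the partition. Let* $\gamma$ *be the value of* $g_0$ *on this cube. Then* $g_M(x_M)=\gamma$, *and for suitable* $n(M)\to\infty$ *the profiles of* $(f_M,g_M)$ *at* $x_M$ *converge to* $\gamma+h$, *where* $h$ *does not change sign,* $\int|h|\,d\nu\ge c$ *and* $\int|h|\,d\lambda\le\varepsilon$.

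*Then there are a model and* $0<\rho<1$ *for which* (3) *holds at almost all* $x_0\in[0,1]^p$.

**PROOF.** Take $\kappa$ and $\varepsilon_0$ from Lemma 8, and put $\rho=(1+4\kappa/\int K^2)^{-1/2}$. For a given model, an integer $N\ge1$ and a rational $t>0$, let
$$P_n(x)=\mathbb P\big(|\beta_n(\mathbf y_0|x)|>t\sigma(x)\big),\qquad W_{N,t}=\Big\{x:\sup_{n\ge N}P_n(x)>\mathbb P(|Z|>\rho t)-\frac1N\Big\}.$$
Let $\mathscr O_{N,t}$ be the set of models with $|W_{N,t}|>1-1/N$.

*The set* $\mathscr O_{N,t}$ *is open.* Let $(f_j,g_j)\to(f,g)$. Passing to a subsequence, assume that $g_j\to g$ almost everywhere. For fixed $n$ and $x$, the law of the sample $(X_i,\xi_i)_{i\le n}$ converges in total variation. The centering also converges. This is clear in I and II. In III it holds because $f_jg_j\to fg$ in $L^1$, the distribution functions of $\|X-x\|$ converge uniformly, and $K$ is almost surely continuous at $T/a$ in the limiting model. By the portmanteau theorem, $\liminf_jP_n^{(j)}(x)\ge P_n(x)$ whenever $g_j(x)\to g(x)$. Fatou's lemma gives $\liminf_j|W_{N,t}^{(j)}|\ge|W_{N,t}|$, which proves openness.

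*The set* $\mathscr O_{N,t}$ *is dense.* Take a step model and any $\varepsilon<\min(\varepsilon_0,1/(2N))$. Let $Q\subset[0,1]^p$ be a compact set that avoids the faces of the partition and has $|Q|>1-1/(2N)$. Write $W^M$ for the set $W_{N,t}$ of the model $(f_M,g_M)$.

Along any sequence as in (P), Lemma 8 gives a centered normal limit whose variance is at least
$$\sigma^2(x_M)+\kappa\ge\sigma^2(x_M)/\rho^2,$$
because $\sigma^2\le\frac14\int K^2$. Hence, for fixed $z\in A$ and all large $M$, every $x\in Q$ with $\langle Mx\rangle=z$ belongs to $W^M$. Indeed, infinitely many exceptions would have a subsequence in one cube, and this would contradict the limit just found. Now
$$|Q\setminus W^M|=\int_{[0,1)^p}M^{-p}\,\#\{x\in Q\setminus W^M:\langle Mx\rangle=z\}\,dz .$$
The integrand is at most one and eventually vanishes at each $z\in A$. So $\limsup_M|Q\setminus W^M|\le\varepsilon$, and $(f_M,g_M)\in\mathscr O_{N,t}$ for large $M$.

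By Baire's theorem, some model belongs to all the sets $\mathscr O_{N,t}$. Since $W_{N,t}$ decreases in $N$, each $W_{N,t}$ has measure one for this model. This gives (3) almost everywhere for rational $t$. Monotonicity of the left side and continuity of the right side extend it to all $t>0$. □

In verifying (P) we put $\theta=\frac14$ where $g_0\le\frac12$, and $\theta=-\frac14$ elsewhere. We also use that, by (2), for any $b_M\downarrow0$ there are $n(M)\to\infty$ with $a_{n(M)}/b_M\to1$. One may take the largest $n$ with $a_n\ge b_M$.

**PROOF OF THEOREM 2(b).** Property (D) is equivalent to the statement that, for every Borel set $E$,
$$\lim_{b\downarrow0}\nu\{u:x-bu\in E\}=0\qquad\text{for almost all }x\notin E. \tag{11}$$
Indeed, (11) applied to complements of level sets gives (D) for simple functions, and uniform approximation gives it in general.

So if (D) fails, there are a Borel set $E$ and $c_1>0$ such that
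$$A^*=\Big\{x\notin E:\limsup_{b\downarrow0}\nu\{u:x-bu\in E\}>c_1\Big\}$$
has positive outer measure. After adding to $E$ a set of sufficiently small measure, we may assume that $E$ is open. Then $\nu\{u:x-bu\in E\}$ is lower semicontinuous in $(x,b)$, and $A^*$ is a Borel set.

Let $\varepsilon>0$. By Lebesgue's density theorem, $A^*$ has relative measure greater than $1-\varepsilon$ in some open interval. After an increasing affine transformation of $E$, which does not alter $c_1$, this interval is $(0,1)$. Intersect $E$ and $A^*$ with $(0,1)$. Then $|A^*|>1-\varepsilon$ and $|E|<\varepsilon$.

Let $E_j$ be the union of the first $j$ components of $E$. Let $A_j$ be the open set of those $z\notin\overline{E_j}$ for which some $b>0$ satisfies
$$[z-b,z+b]\subset(0,1),\qquad\nu\{u:z-bu\in E_j\}>c_1,\qquad\lambda\{u:z-bu\in E\}<\varepsilon. \tag{12}$$
Almost every $z\in A^*$ is a point of density zero for $E$ and is not an endpoint of a component. By monotone convergence, such a point lies in $A_j$ for all large $j$. We may therefore fix $j$ with $|A_j|>1-\varepsilon$, and put $A=A_j$.

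For $z\in A$, the set of $b$ satisfying (12) is open. For only countably many $b$ does an atom $u$ of $\nu$ satisfy $z-bu\in\partial E_j$. Choose $b$ outside this countable set.

Define
$$g_M(x)=g_0(x)+\theta(x)1_{E_j}(\langle Mx\rangle).$$
Then $\|g_M-g_0\|_1<\varepsilon$. For $x_M$ as in (P) we have $g_M(x_M)=\gamma$. Choose $n(M)$ with $Ma_{n(M)}\to b$. For large $M$, the profile on a neighborhood of $[-1,1]$ is
$$\gamma+\theta\,1_{E_j}(z-Ma_{n(M)}u).$$
By the choice of $b$, the profiles converge to $\gamma+h$ with $h(u)=\theta1_{E_j}(z-bu)$. By (12), (P) holds with $c=c_1/4$, and Lemma 9 applies. □

**PROOF OF THEOREM 5.** Let $u_0\in(0,1]$ be an atom of $\nu$, and let $e$ be the center of the unit cube. Put $r_z=|z_1-\frac12|$ in II and $r_z=\|z-e\|$ in III. Given a step model and $\varepsilon>0$, choose $\delta\in(0,\frac12)$ so that
$$A=\{z\in[0,1)^p:r_z>\delta\}$$
has measure greater than $1-\varepsilon$.

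We need a continuous $\mathbb Z^p$-periodic function $\varphi\ge0$ that vanishes on $A$ and whose mean $\bar\varphi_z(r)$ over the sphere $\{w:\|w-z\|=r\}$ satisfies
$$\bar\varphi_z(r_z)\ge\frac1{2p}\qquad(z\in A). \tag{13}$$
In II we require that $\varphi\le1$ and that $\|\varphi\|_1$ be arbitrarily small. In III we require that $\|\varphi\|_q$ be arbitrarily small. These norms refer to the unit cube.

In II, take a narrow bump depending only on $w_1$ and equal to one at $w_1=\frac12$. It equals one on one of the $2p$ faces of the sphere in (13).

In III, we adapt the standard example for the sharpness of Stein's (1976) theorem. On the unit cube put
$$\varphi(w)=t^{1-p}\omega(\ln t),\qquad t=\|w-e\|,$$
where $\omega\ge0$ is continuous with compact support in $(-\infty,\ln\delta)$. The sphere in (13) passes through $e$ and has radius between $\delta$ and $\sqrt p$. On it, $t=2r_z\sin(\vartheta/2)$, where the polar angle $\vartheta$ has density proportional to $\sin^{p-2}\vartheta$. So $t$ has density at least $c_pt^{p-2}$ on $(0,\delta)$, with $c_p>0$. It follows that
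$$\bar\varphi_z(r_z)\ge c_p\int\omega,\qquad\text{while}\qquad\|\varphi\|_q^q=C_p\int\omega^q .$$
Since $q>1$, we can keep $\int\omega=1/c_p$ and make $\int\omega^q$ as small as we like.

In II define
$$f_M=1,\qquad g_M(x)=g_0(x)+\theta(x)\varphi(Mx),\qquad\Psi(r)=(2r)^p,\qquad\psi=\bar\varphi_z .$$
In III define
$$f_M(x)=f_0(x)\frac{1+\varphi(Mx)}{1+\|\varphi\|_1},\qquad g_M(x)=g_0(x)+\theta(x)\frac{\varphi(Mx)}{1+\varphi(Mx)},$$
$$\Psi(r)=\int_{\|w-z\|\le r}(1+\varphi(w))\,dw,\qquad\psi=\frac{\bar\varphi_z}{1+\bar\varphi_z}.$$
We have $\|g_M-g_0\|_1\le\|\varphi\|_1$ and, in III, $\|f_M-f_0\|_q\le2\|f_0\|_\infty\|\varphi\|_q$. So if the norm of $\varphi$ is small and $M$ is large, $(f_M,g_M)$ is a model within distance $\varepsilon$ of $(f_0,g_0)$.

Let $x_M$ be as in (P). Then $g_M(x_M)=\gamma$. For $r$ in any bounded interval and large $M$, polar coordinates give
$$\mathbb P(M\|X-x_M\|\le r)=c_0M^{-p}\Psi(r),\qquad\mathbb P\big(\xi=1\,\big|\,M\|X-x_M\|=r\big)=\gamma+\theta\psi(r),$$
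where $c_0>0$ does not depend on $M$. Define $r_1\ge r_z$ by $\Psi(r_1)=\Psi(r_z)/u_0$, and choose $n(M)$ with $M^pa_{n(M)}\to c_0\Psi(r_1)$. As $\psi$ and $\Psi^{-1}$ are continuous, the profiles converge locally uniformly to $\gamma+h$, where
$$h(u)=\theta\,\psi\big(\Psi^{-1}(u\Psi(r_1))\big).$$

By (13), $|h(u_0)|=\psi(r_z)/4\ge1/(8p+4)$. Hence $\int|h|\,d\nu\ge c:=\nu(\{u_0\})/(8p+4)$. On the other hand,
$$\int_0^1|h(u)|\,du=\frac1{4\Psi(r_1)}\int_{\|w-z\|\le r_1}\varphi(w)\,dw\le C(p,\delta)\|\varphi\|_1 .$$
Here we used that the ball meets at most $(2r_1+2)^p$ unit cells, that its volume is at most $\Psi(r_1)$, and that $r_1>\delta$. Since $\varphi$ is chosen after $\delta$, the right side can be made smaller than $\varepsilon$. Thus (P) holds, and Lemma 9 completes the proof. □

**PROOF OF COROLLARY 3.** (a) At a Lebesgue point $x$ of $h$, the bounded functions $u\mapsto|h(x-bu)-h(x)|$ tend to zero in $\lambda$-measure. Since $\nu\ll\lambda$, they tend to zero in $L^1(\nu)$.

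(b) Let $E\subset\mathbb R$ be open and dense with $|E|<1$, and let $u_0\ne0$ be an atom of $\nu$. For every $x$ there are arbitrarily small $b>0$ with $x-bu_0\in E$. So (11) fails.

(c) For an atomless probability measure $\mu_0$ on $[1,2]$, let $K(u)$ be proportional to $\mu_0((2|u|,\infty))$. This is a continuous symmetric probability kernel. Its measure $\nu$ is a multiple of the sum of the images of $\mu_0$ under $s\mapsto\pm s/2$.

Take $E$ as in (b). Let $\mathscr U_j$ be the set of probability measures $\mu_0$ on $[1,2]$ such that for every $x\in[0,1]$ some $b\in(0,1/j)$ satisfies $\mu_0\{s:x-bs\in E\}>\frac12$. This set is weakly open, by lower semicontinuity in $(\mu_0,x)$ and compactness of $[0,1]$. It contains every finitely supported measure, because finitely many dense open sets of values of $b$ have a dense intersection. Hence it is dense. The atomless measures form a dense $G_\delta$, so one of them belongs to every $\mathscr U_j$. For the corresponding kernel, (11) fails on $[0,1]\setminus E$.

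Finally, Theorem 1.2 of Łaba and Pramanik (2011) provides a probability measure $\mu_0$ on a Lebesgue-null subset of $[1,2]$ such that
$$\int h(x+bs)\,\mu_0(ds)\to h(x)\qquad\text{as }b\downarrow0$$
almost everywhere, for every $h\in L^2(\mathbb R)$. By the argument in (b), it has no atoms. Applying the theorem to indicators of bounded Borel sets and of their reflections gives (11) for the corresponding kernel. □

## 5. Concluding remark

The condition $a_{n+1}/a_n\to1$ in Theorem 2(b) cannot simply be omitted. Let $n_l=2^{2^l}$ and $b_l=n_l^{-2/3}$, and put $a_n=b_l$ for $n_l\le n<n_{l+1}$. For this sequence and every kernel admitted in Section 1, the invariance principle holds at almost all $x_0$ at which $m(\cdot|x_0)$ is continuous.

To see this, note that the sufficiency proof of Theorem 1 used only (7) and the $\lambda$-part of (R), and that the latter holds almost everywhere. The inner integral in (7) is $\pi$ times the Poisson integral of $\Delta_{\mathbf y}$ at the point $(x_0-a_nu,(a_n/n)^{1/2})$. For $n_l\le n<n_{l+1}$ we have $(a_n/n)^{1/2}>b_{l+1}$. So these points lie in the translate by $x_0$ of
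$$\bigcup_l\big\{(x,t):|x+b_lu|<t-b_{l+1}\big\}.$$
Of the cones that meet the level $t$, all but the first have $b_l<t$. The section at height $t$ therefore has length at most $6t$.

Nagel and Stein (1984) proved that, for a union of such cones with sections of length $O(t)$, the Poisson integral of a bounded function converges to its boundary value within almost every translate. Apply this to $|m(\mathbf y|\cdot)-r|$ for rational $r$. For each fixed $u$, the inner integral in (7) then tends to zero for almost all $x_0$. Fubini's theorem and bounded convergence give (7) for almost all $x_0$.

We have not characterized such exceptional bandwidth sequences, nor treated kernels of unbounded variation.
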